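# The Power and Limits of Scoring Rules for Judgments Ranked by Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halpern et al. (AAAI 2021) study how to aggregate $n$ independent binary judgments when the experts are ranked by accuracy but the accuracies are unknown. They leave open which scoring rule minimizes the worst-case optimistic likelihood of the rejected answer. We solve this problem for every $n$, under their convention that ties count against the rule. For $n\ge 23$ the weights $0$, $1$ and $2$ suffice, and no rule of any kind does better. More generally, every rule is weakly dominated in the worst case by one of $\lceil n/3\rceil$ explicit scoring rules, simultaneously for a class of objectives that also contains distortion.

On individual profiles, scoring rules fall short, and we prove asymptotically tight bounds on how far. Measure the evidence for an answer by its strength or by its normalized optimistic log-likelihood. If the chosen answer has evidence at most $U$, where $U\to\infty$ and $U=o(n)$, then the best bound a scoring rule can guarantee on the evidence for the rejected answer is $(1+o(1))\sqrt{Un}$.

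## 1 Introduction

Suppose that $n$ experts independently answer a yes-or-no question, and that expert $i$ is right with probability $p_i$. If these probabilities are available, a weighted majority vote is optimal [9, 11]. Halpern, Kehne, Peters, Procaccia, Shah and Skowron [6] ask what to do when we know only that $p_1\ge\dots\ge p_n\ge 1/2$.

Two of their proposals assign a number to each answer and pick the larger. One number is the answer's *strength*, its largest lead in a prefix of the ranking; comparing strengths minimizes distortion. The other is its *optimistic likelihood*, the largest likelihood it receives under accuracies consistent with the ranking.

Halpern et al. also consider weighted majority votes, which they call *scoring rules*. They find worst-case optimal weights for four of their five objectives. The exception is minimizing the optimistic likelihood of the rejected answer. There they show that the optimal vector $\boldsymbol w^{\uparrow}_{\times}$ can be taken nonincreasing, and compute it by linear programming for $n\le 20$. Their table has entries as large as 403 and no evident pattern. This leads to our question:

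> *How much do we lose by insisting on a scoring rule, and which weights lose the least?*

### 1.1 Our Contribution

Section 3 shows that in the worst case nothing is lost. We define a class of *evidence measures* that contains strength and normalized optimistic log-likelihood. We then give $\lceil n/3\rceil$ scoring rules such that any rule is matched or beaten by a single one of them under all these measures at once (Theorem 1).

This determines $\boldsymbol w^{\uparrow}_{\times}$ (Corollary 1). Let $\alpha\approx 0.2271$ solve $\alpha=1-H_2(\alpha)$, where $H_2$ is the binary entropy, and let $k=\lfloor\alpha n\rfloor$. For $n\ge 23$, it is optimal to give two votes to each of the top $k$ experts, one vote to each of the next $2k+1$, and none to the rest.

Section 4 compares the two answers on the same profile. An unrestricted rule never needs to reject the answer with more evidence, but a scoring rule sometimes must. We prove the $(1+o(1))\sqrt{Un}$ law, for $U\to\infty$ and $U=o(n)$, both for strength (Corollary 2) and for optimistic likelihood (Theorem 4). We also show that the best additive approximation of the distortion-optimal rule by a scoring rule has error $2n/15+O(1)$ in strength (Corollary 3). Throughout, ties count against the rule.

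### 1.2 Related Work

The closest work is [6]. Its Theorem 4 shows that a scoring rule is worst-case optimal for distortion; our Theorem 2 extends this to all evidence measures. We reuse the two-block profiles from that proof and the exchange argument from its Theorem 7. Work on the error probability of weighted votes [3, 8] concerns a different objective.

In order-restricted statistics, Abelson and Tukey [1] choose a linear statistic to maximize its worst-case correlation with an ordered signal. Ordered maximum likelihood estimation of Bernoulli parameters goes back to Ayer et al. [2]. Two other tools we use come from statistics. The measure on two arithmetic progressions in Theorem 3 is known from linear estimation of a mean under a triangular covariance; see Hájek [5] for that theory. The logarithmic weights in Theorem 4 are a continuous form of Savage's scores [10].

Our lower bounds for scoring rules use averaging certificates, like the trades of Taylor and Zwicker [12]. Freixas and Kurz [4] and Hof et al. [7] bound how far games with ranked players are from being weighted. They measure the weight of losing coalitions, whereas we measure the evidence those coalitions provide.

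## 2 Model

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. A judgment profile $\boldsymbol X\in\{0,1\}^n$ and an answer $y\in\{0,1\}$ determine a *sign vector* $x\in\{\pm1\}^n$, with $x_i=+1$ when $X_i=y$. The other answer has sign vector $-x$. Let $S_j=S_j(x)=x_1+\dots+x_j$, with $S_0=0$.

The strength of $y$ is $s(x)=\max_{0\le j\le n}S_j$. When accuracies are at most $1-\epsilon$, choosing the other answer has distortion $((1-\epsilon)/\epsilon)^{s(x)}$ [6, Lemma 1]. The optimistic likelihood of $y$ and its normalized logarithm are
$$\mathcal L_\uparrow(x)=\max_{1\ge p_1\ge\dots\ge p_n\ge 1/2}\ \prod_{i:x_i=+1}p_i\prod_{i:x_i=-1}(1-p_i),\qquad \Lambda(x)=\ln\big(2^n\mathcal L_\uparrow(x)\big).$$

A rule $f:\{0,1\}^n\to\{0,1,\perp\}$ *rejects* $y$ on $\boldsymbol X$ if $f(\boldsymbol X)\ne y$. A tie $\perp$ thus rejects both answers, as in [6, Section 4]. The scoring rule $f_{\boldsymbol w}$ with weights $\boldsymbol w\in\mathbb R^n_{\ge0}$ rejects $x$ exactly when $\langle\boldsymbol w,x\rangle\le0$.

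**Definition 1.** Given $c:[0,\infty)\to[0,\infty]$ with $c(0)=0$, let
$$F(x)=\sup_{\theta_1\ge\dots\ge\theta_n\ge0}\ \sum_{i=1}^n\big(\theta_ix_i-c(\theta_i)\big),\qquad \phi(v)=\sup_{\theta\ge0}\big(\theta v-c(\theta)\big)\quad(-1\le v\le1).$$
We call $F$ an *evidence measure* if $0<\phi(1)<\infty$. The *cost* $\operatorname{cost}_F(f)$ is the largest evidence of an answer rejected by $f$, over all profiles.

The function $\phi$ is convex, continuous and nondecreasing, and it vanishes on $[-1,0]$. There are two main examples.

1. Taking $c=0$ on $[0,1]$ and $c=\infty$ elsewhere gives $F=s$ and $\phi(v)=v^+$.
2. Taking $c=\ln\cosh$ gives $F=\Lambda$, by the substitution $p_i=e^{\theta_i}/(2\cosh\theta_i)$. In this case we write $\psi$ for $\phi$. For $v\in[0,1]$,
$$\psi(v)=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v)\ \ge\ v^2/2,$$
and $\psi(v)\sim v^2/2$ as $v\downarrow0$.

Capping accuracies at $1-\epsilon$ in the second example also gives an evidence measure. By definition, $\boldsymbol w^\uparrow_\times$ is a vector minimizing $\operatorname{cost}_\Lambda(f_{\boldsymbol w})$.

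**Lemma 1.** *Let $F$ be an evidence measure.*

*(a) $F(x)\ge j\,\phi(S_j/j)$ for every $j\in[n]$.*

*(b) If $S_j(x)\le S_j(x')$ for all $j$, then $F(x)\le F(x')$.*

*(c) If $v:[0,n]\to[-1,1]$ is measurable and $S_j\le\int_0^jv$ for all $j\in[n]$, then $F(x)\le\int_0^n\phi(v)$.*

*Proof.* For (a), take $\theta$ constant on the first $j$ coordinates and zero afterwards. For (b) and (c), set $\theta_{n+1}=0$ and use
$$\sum_i\theta_ix_i=\sum_j(\theta_j-\theta_{j+1})S_j. \tag{1}$$
The coefficients on the right are nonnegative, which gives (b). Under the hypothesis of (c), it also gives
$$\sum_i\big(\theta_ix_i-c(\theta_i)\big)\le\sum_i\int_{i-1}^i\big(\theta_iv(u)-c(\theta_i)\big)\,du\le\int_0^n\phi(v).\qquad\square$$

## 3 Worst-Case Optimal Scoring Rules

### 3.1 A Family That Dominates All Rules

We define a weight vector $\boldsymbol w^k$ for each integer $0\le k<n/3$. Note that $n\ge2k+2$ for every such $k$. Let $\boldsymbol w^0=(1,0,\dots,0)$. For $k\ge1$, choose any integer $r\ge1$ with
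$$(r+1)(k+1)\le n\le(2r+1)k+2, \tag{2}$$
and let
$$\boldsymbol w^k=(\underbrace{r,\dots,r}_{k},\underbrace{1,\dots,1}_{rk+1},0,\dots,0).$$
The choice $r=\lfloor n/(k+1)\rfloor-1$ always satisfies (2), because
$$n\le(r+2)(k+1)-1=(2r+1)k+2-(r-1)(k-1).$$
Finally, define
$$V_k(F)=\max\Big\{k\,\phi(1),\ \ n\,\phi\Big(1-\frac{2(k+1)}n\Big)\Big\}.$$

**Theorem 1.** *For every $0\le k<n/3$ and every evidence measure $F$, we have $\operatorname{cost}_F(f_{\boldsymbol w^k})=V_k(F)$. Moreover, every rule $f$ has an index $0\le k<n/3$, depending only on $f$, such that $\operatorname{cost}_F(f)\ge V_k(F)$ for all evidence measures $F$.*

*Proof.* Let $\sigma=1-2(k+1)/n\ge0$, and suppose that $f_{\boldsymbol w^k}$ rejects $x$. We first show that $F(x)\le V_k(F)$. If $k=0$, then $x_1=-1$, so $S_j\le j-2\le\sigma j$ for all $j\in[n]$. Lemma 1(c) gives $F(x)\le n\phi(\sigma)$.

Let $k\ge1$. Say that the first $k$ entries of $x$ contain $a$ pluses and $z=k-a$ minuses. The total weight is $2rk+1$, so the pluses weigh at most $rk$. At most $rz$ of the next $rk+1$ entries are therefore pluses. Hence the prefix sums of $x$ are at most those of
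$$x^*=(+)^a\,(-)^z\,(+)^{rz}\,(-)^{ra+1}\,(+)^{n-(r+1)k-1}.$$

Let $v$ equal $1$ on $[0,a]$, equal $\sigma$ on the following interval of length $nz/k$, and equal $0$ afterwards. These intervals fit in $[0,n]$ because $a\le na/k$. Put $E(j)=\int_0^jv$. We claim that $S_j(x^*)\le E(j)$ for all $j$. Since $0\le v\le1$, it suffices to check the ends of the three runs of pluses.

- At $j=a$, both sides equal $a$.
- At $j=a+(r+1)z$, the two sides are $a+(r-1)z$ and $a+\sigma(r+1)z$, where we used $r+1\le n/k$. The first inequality in (2) says that $\sigma\ge(r-1)/(r+1)$.
- At $j=n$, the two sides are $n-2(z+ra+1)$ and $a+(n-2k-2)z/k$. With $a=k-z$, both are affine in $z$. They agree at $z=k$. At $z=0$, the required inequality is the second one in (2).

This proves the claim. By Lemma 1(c),
$$F(x)\le\frac ak\cdot k\phi(1)+\frac zk\cdot n\phi(\sigma)\le V_k(F).$$

For the lower bounds, consider the profiles $\boldsymbol X^j=1^j0^{n-j}$. By Lemma 1(a),
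$$\text{on }\boldsymbol X^j,\text{ answer 1 has evidence}\ge j\phi(1)\text{ and answer 0 has evidence}\ge n\phi(1-2j/n). \tag{3}$$
The rule $f_{\boldsymbol w^k}$ rejects 1 on $\boldsymbol X^k$ and rejects 0 on $\boldsymbol X^{k+1}$, so its cost is exactly $V_k(F)$.

Now let $f$ be any rule. Let $k$ be the largest integer in $[1,n/3)$ such that $f$ rejects 1 on $\boldsymbol X^k$, or $k=0$ if there is none. Then $\operatorname{cost}_F(f)\ge k\phi(1)$. If $f$ rejects 0 on $\boldsymbol X^{k+1}$, then (3) finishes the proof. Otherwise $f$ rejects 1 there, which forces $k+1\ge n/3$. With $\sigma=1-2(k+1)/n$, convexity gives
$$\operatorname{cost}_F(f)\ge(k+1)\phi(1)\ge n\sigma\phi(1)\ge n\phi(\sigma).\qquad\square$$

To select the best member of the family, let $\alpha_F$ be the solution of
$$\alpha_F\,\phi(1)=\phi(1-2\alpha_F).$$
The left side minus the right is continuous and strictly increasing. It is negative at $0$ and, by convexity, nonnegative at $1/3$. Thus $\alpha_F$ is unique and lies in $(0,1/3]$.

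**Theorem 2.** *Let $F$ be an evidence measure, and let $0\le k<n/3$ satisfy $k\le\alpha_Fn\le k+1$. Then $f_{\boldsymbol w^k}$ minimizes $\operatorname{cost}_F$ over all rules, and*
$$(\alpha_Fn-1)\,\phi(1)\le V_k(F)\le\alpha_Fn\,\phi(1).$$

*Proof.* Monotonicity of $\phi$ gives
$$k\phi(1)\le\alpha_Fn\phi(1)\le n\phi\big(1-\tfrac{2k}n\big),\qquad n\phi\big(1-\tfrac{2(k+1)}n\big)\le\alpha_Fn\phi(1)\le(k+1)\phi(1).$$
These imply the bounds on $V_k(F)$. Together with (3), they also show that on one of $\boldsymbol X^k$ and $\boldsymbol X^{k+1}$, both answers have evidence at least $V_k(F)$. $\square$

Since a single profile witnesses the lower bound, randomization cannot help either.

No shorter list of rules contains an optimal rule for every evidence measure. To see this, fix $\tau\in[0,1)$, and let $c(\theta)=\tau\theta$ on $[0,1]$ and $c=\infty$ elsewhere. Then $\phi(v)=(v-\tau)^+$, and $\alpha_F=(1-\tau)/(3-\tau)$ ranges over $(0,1/3]$. For each $k<n/3$, choose $\tau$ with $k<\alpha_Fn<k+1$. This makes $k$ the unique minimizer of $j\mapsto V_j(F)$. By Theorem 1, no rule is optimal for two of these $\lceil n/3\rceil$ measures.

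### 3.2 Optimistic Likelihood

For $F=\Lambda$, the equation for $\alpha_F$ becomes $\alpha=1-H_2(\alpha)$, whose root in $(0,1/3]$ is $\alpha=0.22709\ldots$

**Corollary 1.** *For every $n\ge2$ we may take $\boldsymbol w^\uparrow_\times=\boldsymbol w^k$, where $k=\lfloor\alpha n\rfloor$. The largest optimistic likelihood of an answer it rejects is*
$$\max\big\{2^{k-n},\ 2^{-nH_2((k+1)/n)}\big\}=\Theta\big(2^{-(1-\alpha)n}\big),$$
*and no rule achieves less. For $n\ge23$, we may use $k$ twos, followed by $2k+1$ ones, followed by zeros.*

*Proof.* The first two claims are Theorems 1 and 2 for $\Lambda$. For $n\ge23$, the value $r=2$ satisfies (2), since $3k+3\le0.682n+3\le n$ and $5k+2>1.135n-3\ge n$. $\square$

**Example 1.** For $n=20$ we have $k=4$, and $r=2$ satisfies (2). Thus four twos, nine ones and seven zeros are optimal, with value $2^{-16}$. The vector computed in [6] begins $(217,217,186,176,62,\dots)$. Under both vectors, the top four experts cannot outvote the rest, while the top five can.

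The base in Corollary 1 is $2^{\alpha-1}\approx0.585$. Weights in $\{0,1\}$, which suffice for distortion, do exponentially worse. Suppose that $m$ experts have weight one. Let the last $\lceil m/2\rceil$ of them oppose an answer, and let everyone else support it. This answer is rejected. Give accuracy $1$ to the first $\lfloor m/2\rfloor$ experts and accuracy $\gamma=(\sqrt5-1)/2\approx0.618$ to all others. Since $1-\gamma=\gamma^2$, the rejected answer has likelihood at least $\gamma^{n+1}$.

Theorem 1 also shows that the two objectives conflict. Any rule that is worst-case optimal for $\Lambda$ has index $k\le\alpha n$. It therefore rejects an answer of strength at least $(1-2\alpha)n-2>0.545n-2$, whereas the optimum for strength is $\lfloor n/3\rfloor$.

## 4 Guarantees on Individual Profiles

Worst-case cost is determined by profiles on which both answers have much evidence. We now ask what a scoring rule can promise when the answer it keeps has little. Define
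$$\rho_F(n,U)=\min_{\boldsymbol w\in\mathbb R^n_{\ge0}}\ \max\big\{F(x):\ \langle\boldsymbol w,x\rangle\le0,\ F(-x)\le U\big\},$$
with $\max\emptyset=0$. The weights may depend on $n$ and $U$. For the rule that picks the answer with more evidence, the corresponding quantity is at most $U$.

Our lower bounds use two lemmas. Call a set $\mathcal C$ of sign vectors *upward closed* if $x\in\mathcal C$ and $S_j(x')\ge S_j(x)$ for all $j$ imply $x'\in\mathcal C$. By Lemma 1(b), every set $\{x:F(x)\ge T,\ F(-x)\le U\}$ is upward closed.

**Lemma 2.** *Suppose that a distribution on an upward closed set $\mathcal C$ has $\mathbb E[S_j]\le0$ for all $j$. Then every scoring rule rejects some member of $\mathcal C$.*

*Proof.* Assume that $\langle\boldsymbol w,x\rangle>0$ on $\mathcal C$. If $i<j$ and $w_i<w_j$, exchange these two weights to obtain $\boldsymbol w'$, and consider $x\in\mathcal C$. If $x_i\ge x_j$, then $\langle\boldsymbol w',x\rangle\ge\langle\boldsymbol w,x\rangle>0$. Otherwise, exchanging $x_i$ and $x_j$ gives $x'\in\mathcal C$, and $\langle\boldsymbol w',x\rangle=\langle\boldsymbol w,x'\rangle>0$. We may therefore assume that $\boldsymbol w$ is nonincreasing. Then (1) gives $\mathbb E\langle\boldsymbol w,x\rangle\le0$, a contradiction. $\square$

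**Lemma 3.** *If $P:[0,n]\to\mathbb R$ is 1-Lipschitz and $P(0)=0$, then some sign vector satisfies $P(j)-2<S_j\le P(j)$ for all $j$.*

*Proof.* Set $S_j=j+2\lfloor(P(j)-j)/2\rfloor$. At each step the floor decreases by $0$ or $1$, so $S_j-S_{j-1}=\pm1$. $\square$

### 4.1 Distortion

For strength, we find the exact number of experts at which the following guarantee becomes impossible.

**Theorem 3.** *Let $1\le g\le t$ be integers of the same parity. Put $m=\lceil t/g\rceil$ and*
$$N=(2m+1)t-m(m-1)g.$$
*There is a scoring rule that selects $x$ whenever $s(x)\ge t$ and $s(-x)\le g+1$ if and only if $n<N$.*

*Proof.* Let $h=t+g$, so that $mg<h\le(m+1)g$. Both $h$ and $N-t=2mh-m(m+1)g$ are even, and $(m-1)h<N-t\le mh$. Thus, for $b\in\{N-2,N\}$,
$$(m-1)h\le b-t\le mh.$$
Let $\mu_b$ put mass $m-i$ at each of $t+ih$ and $b-ih$, for $0\le i<m$, adding masses at coinciding points. Its total mass is $m(m+1)$. Its atoms lie in $[t,b]$ and have the parity of $t$.

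For $0\le u\le mh$ we have
$$\sum_{i=0}^{m-1}(m-i)\,(h-|u-ih|)^+=mh-u,$$
because the two sides agree at multiples of $h$ and are linear between them. Define
$$Q_q(j)=\max\{t-|j-q|,\,-g\}=(h-|j-q|)^+-g.$$
Applying the identity at $u=j-t$ and at $u=b-j$ gives
$$\sum_q\mu_b(q)\,Q_q(j)=2mh-(b-t)-m(m+1)g=N-b\qquad(t\le j\le b). \tag{4}$$

*Suppose that $n<N$.* If $n<t$, there is nothing to guarantee. Otherwise let $n'$ be the largest integer at most $n$ with the parity of $t$, so that $t\le n'\le N-2$. Put $\tilde S_q=S_{\min\{q,n'\}}$. The expression $\sum_q\mu_{N-2}(q)\tilde S_q$ equals $\langle\boldsymbol w,x\rangle$ for a nonnegative vector $\boldsymbol w$.

Let $s(x)\ge t$ and $s(-x)\le g+1$. By parity, $S_j=t$ for some $j\in[t,n']$. At every atom $q$, the number $\tilde S_q$ has the parity of $g$ and is at least $-g-1$, hence at least $-g$. Also $\tilde S_q\ge t-|j-q|$. Therefore $\tilde S_q\ge Q_q(j)$, and (4) gives $\langle\boldsymbol w,x\rangle\ge2$.

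*Suppose that $n\ge N$.* Draw $q$ with probability proportional to $\mu_N(q)$, and apply Lemma 3 to $P_q(u)=\max\{Q_q(u),-u\}$. The resulting vector has $S_q=t$ by parity, and $S_j\ge-g-1$ for all $j$. By Lemma 2, it suffices to show that $\mathbb E[P_q(j)]\le0$ for all $j$.

By (4), $\mathbb E[Q_q(j)]=0$ on $[t,N]$. Moving $j$ away from this interval cannot increase any $Q_q(j)$, so $\mathbb E[Q_q(j)]\le0$ everywhere. This settles $j\ge g$, where $P_q=Q_q$. On $[0,g]$, each $P_q(u)=\max\{t-q+u,-u\}$ is convex. Their expectation is nonpositive at both endpoints, and hence throughout. $\square$

**Corollary 2.** *If $U\to\infty$ and $U=o(n)$, then $\rho_s(n,U)=(1+o(1))\sqrt{Un}$.*

*Proof.* Writing $m=t/g+\eta$ with $0\le\eta<1$ gives $N=t^2/g+2t+\eta(1-\eta)g$. Fix $\delta\in(0,1)$ and let $t=\lceil(1\pm\delta)\sqrt{Un}\rceil$. Choose $g=U+O(1)$ of the same parity, with $g+1\ge U$ for the plus sign and $g+1\le U$ for the minus sign. For large $n$ we have $1\le g\le t$, and $N=((1\pm\delta)^2+o(1))n$. The two directions of Theorem 3 now give the two bounds. $\square$

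The *regret* of a scoring rule is the maximum of $s(x)-s(-x)$ over the vectors $x$ it rejects. Regret $R$ means that its distortion exceeds that of the distortion-optimal rule by a factor of up to $((1-\epsilon)/\epsilon)^R$.

**Corollary 3.** *For $n\ge15$, the least regret of a scoring rule lies between $2\lfloor n/15\rfloor-1$ and $2\lceil n/15\rceil$.*

*Proof.* For the lower bound, apply Theorem 3 with $g=\lfloor n/15\rfloor$ and $t=3g$, so that $N=15g\le n$.

For the upper bound, let $g=\lceil n/15\rceil$ and $\tilde S_q=S_{\min\{q,n\}}$. Use the score
$$\tilde S_{3g}+\tilde S_{7g}+\tilde S_{11g}+\tilde S_{15g}.$$
Let $t=s(x)$ and $d=s(-x)$ satisfy $t-d>2g$, and pick $j$ with $S_j=t$. Every term is at least $-d$. If $j\ge3g$, two consecutive terms whose indices enclose $j$ sum to at least $2t-4g$. The score is then at least $2t-4g-2d>0$. If $j<3g$, then $t\le j<3g$ and $\tilde S_{3g}\ge2t-3g$. The score is then at least $3(t-d)-t-3g>0$. In neither case is $x$ rejected. $\square$

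### 4.2 Optimistic Likelihood

The same square-root law holds for $\Lambda$, with logarithmic weights. For $\kappa>0$, let
$$w_i(\kappa)=\kappa+\int_{i-1}^i\ln\frac nu\,du.$$

**Theorem 4.** *For every $n$, each $x$ rejected by the weights $\boldsymbol w(1/2)$ satisfies*
$$\Lambda(x)\le\sqrt{\tfrac{13}8\,n\,\Lambda(-x)}.$$
*If $U\to\infty$ and $U=o(n)$, then $\rho_\Lambda(n,U)=(1+o(1))\sqrt{Un}$.*

Extend $S$ to $[0,n]$ by linear interpolation, and let $C$ be its least concave majorant. Theorem 2 of [6] can be restated as
$$\Lambda(x)=\int_0^n\psi(C'(u))\,du. \tag{5}$$
Indeed, Lemma 1(c) gives one inequality. The accuracies $\max\{1/2,(1+C')/2\}$ give the other, because on each maximal linear piece of $C$ the mean of $x$ equals the slope.

The key step is to bound (5) by a weighted area under $S$.

**Lemma 4.** *Every sign vector satisfies*
$$2\Lambda(x)\le\int_0^n\frac{S^+(u)}u\,du+\frac{(S_n^+)^2}{2n}.$$

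*Proof.* Let $a(u)=(u+S(u))/2$ be the interpolated number of pluses up to $u$. Consider a maximal linear piece $[u_0,u_1]$ of $C$, containing $A$ pluses and $B$ minuses. Its contribution to (5) is
$$(A+B)\,\psi\Big(\frac{A-B}{A+B}\Big)=\int_0^A\Big(\ln\frac{2v}{v+B}\Big)^+dv.$$
To verify this, note that both sides vanish for $A\le B$ and have derivative $\ln\frac{2A}{A+B}$ in $A$ for $A>B$.

Take $u$ in this piece with $v=a(u)-a(u_0)>0$. The density of pluses on $[u_0,u]$ is at least $v/(v+B)$. If $u_0>0$, concavity of $C$ shows that their density on $[0,u_0]$ is at least $A/(A+B)\ge v/(v+B)$. Hence
$$1+\frac{S(u)}u=\frac{2a(u)}u\ge\frac{2v}{v+B}.$$
Substituting $dv=\frac12(1+S')\,du$ and summing over the pieces yields
$$2\Lambda(x)\le\int_0^n(1+S')\ln\Big(1+\frac{S^+}u\Big)\,du.$$

Now let $\Gamma(u)=(u+S^+)\ln(1+S^+/u)-S^+$. This function is continuous and piecewise smooth, tends to $0$ as $u\downarrow0$, and satisfies
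$$\Gamma'=(1+S')\ln\Big(1+\frac{S^+}u\Big)-\frac{S^+}u.$$
The last integral therefore equals $\int_0^nS^+/u\,du+\Gamma(n)$. Finally, with $z=S_n^+/n$,
$$\Gamma(n)=n\big((1+z)\ln(1+z)-z\big)\le nz^2/2.\qquad\square$$

*Proof of Theorem 4.* **Upper bounds.** For any Lipschitz function $D$ with $D(0)=0$, integration by parts gives
$$J(D):=\kappa D(n)+\int_0^n\frac{D(u)}u\,du=\int_0^nD'(u)\Big(\kappa+\ln\frac nu\Big)du.$$
In particular, $\langle\boldsymbol w(\kappa),x\rangle=J(S)$. If $x$ is rejected, then $J(S^+)\le J(S^-)$.

Let $\bar C$ be the least concave majorant of $-S$, and let $D(u)=\int_0^u(\bar C')^+$. Then $D\ge S^-$. Applying (5) to $-x$ and using $\psi(v)\ge v^2/2$ gives $\int_0^n(D')^2\le2\Lambda(-x)$. Also,
$$\int_0^n\Big(\kappa+\ln\frac nu\Big)^2du=(\kappa^2+2\kappa+2)\,n.$$
By Cauchy–Schwarz,
$$J(S^+)\le J(D)\le2\sqrt{(1+\kappa+\kappa^2/2)\,n\,\Lambda(-x)}. \tag{6}$$

If $S_n^+\le2\kappa n$, Lemma 4 gives $2\Lambda(x)\le J(S^+)$. This condition always holds for $\kappa=1/2$, which proves the first claim.

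For the second claim, let $\Lambda(-x)\le U$ and take $\kappa=2(U/n)^{1/4}\to0$. Once $\kappa\le1$, inequality (6) gives $\kappa S_n^+\le4\sqrt{Un}=\kappa^2n$. The condition again holds, so $\Lambda(x)\le(1+o(1))\sqrt{Un}$.

**Lower bound.** We place one narrow peak at a random position on a slowly descending path. Fix $\delta\in(0,1/2)$. All asymptotic estimates below hold for this fixed $\delta$, uniformly in the positions involved. Set
$$\beta=(1-\delta)\sqrt{U/n},\qquad Z=\int_\delta^1\ln\frac ez\,dz,\qquad T=(1-\delta)^2\,\frac Z2\,\beta n.$$
Then $\beta\to0$ and $\beta n\to\infty$. Define
$$B(u)=\beta\int_0^u\ln\frac{n}{\max\{v,\delta^2n/2\}}\,dv.$$
We have $0\le B'=O(\beta)$, $B\le\beta n$ and $\int_0^n(B')^2\le2\beta^2n$. For $u\ge\delta n/2$,
$$B(u)=\beta\Big(u\ln\frac{en}u-\frac{\delta^2n}2\Big)\ge(1-\delta)\,\beta u\ln\frac{en}u. \tag{7}$$

Draw $q\in[\delta n,n]$ with density $\pi(q)=\ln(en/q)/(Zn)$, and let
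$$t_q=\sqrt{2Tq},\qquad P_q(u)=\max\{t_q-|u-q|,\,-B(u)\}.$$
Since $t_q=\Theta(n\sqrt\beta)$, we have $t_q\to\infty$, $t_q=o(n)$ and $B=o(t_q)$. For large $n$, the function $P_q$ is therefore 1-Lipschitz with $P_q(0)=0$. Let $x^q$ be the sign vector given by Lemma 3. We check three properties for large $n$.

First, $x^q$ has much evidence. At $j=\lfloor q\rfloor$ we have $S_j\ge t_q-3$, so Lemma 1(a) gives
$$\Lambda(x^q)\ge\frac{(t_q-3)^2}{2q}\ge(1-\delta)T.$$

Second, $-x^q$ has little. Its prefix sums are at most $\min\{j,B(j)+2\}$. Since $B(3)\le1$, Lemma 1(c) applies with $v=1$ on $[0,3]$ and $v=B'$ afterwards. Thus
$$\Lambda(-x^q)\le3\ln2+\int_0^n\psi(B')\le3\ln2+(1+o(1))(1-\delta)^2U\le U.$$

Third, the expected prefix sums are nonpositive. Write
$$P_q(u)=-B(u)+\big(t_q+B(u)-|u-q|\big)^+.$$
The positive part vanishes unless $|u-q|=O(n\sqrt\beta)=o(n)$. In particular, it vanishes for all $q$ when $u<\delta n/2$. For $u\ge\delta n/2$, the values of $q$ that contribute satisfy
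$$t_q+B(u)=(1+o(1))\sqrt{2Tu},\qquad \pi(q)=(1+o(1))\frac{\ln(en/u)}{Zn}.$$
Since $\int_{\mathbb R}(\ell-|z|)^+dz=\ell^2$, the expectation of the positive part is at most
$$(1+o(1))\,\frac{2Tu\ln(en/u)}{Zn}=(1+o(1))(1-\delta)^2\beta u\ln\frac{en}u.$$
By (7), this is at most $B(u)$. Hence $\mathbb E[S_j(x^q)]\le\mathbb E[P_q(j)]\le0$ for every $j$.

Lemma 2 now gives, for large $n$,
$$\rho_\Lambda(n,U)\ge(1-\delta)T=(1-\delta)^4\,\frac Z2\,\sqrt{Un}.$$
As $\delta\downarrow0$ we have $Z\to2$, which completes the proof. $\square$

## 5 Discussion

For the objectives studied here, the cost of using a scoring rule depends on the guarantee required. Three tiers of weights attain the best worst-case cost of any rule. On individual profiles, in the range covered by Corollary 2 and Theorem 4, every scoring rule sometimes rejects an answer whose evidence exceeds the other answer's by an unbounded factor.

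Two questions remain. We have not determined $\rho_\Lambda(n,U)$ when $U$ is proportional to $n$, nor the analogue of the constant $2/15$ for optimistic likelihood. In addition, the appendix of [6] tabulates weights under a second convention that disregards tied profiles, and our exact formula does not cover that variant.
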